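\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbf 1}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{conj}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\begin{document}

\title{Limiting search cost for the move-ahead-$k$ rule\\ with random request probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A list of $n$ files receives independent requests, and each requested file advances by $k$ places. Let the weights of the files be iid, with a density that is continuous and positive on an open interval and zero elsewhere, and with $\EE[\omega\log^2(1+\omega)]<\infty$. We prove that for every fixed $k$, almost surely, the stationary expected search cost exceeds that of the optimally ordered list by $(k+1)/4+o(1)$. The displacement of the requested file, divided by $\sqrt n$, converges to an explicit Gaussian mixture. We deduce that, for fixed $k$ and large $n$, moving ahead by $k$ is strictly cheaper than moving ahead by any larger number. This is the move-ahead-$k$ conjecture for long lists with such weights. The same results hold for Zipf's law with exponent in $(0,1)$.
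\end{abstract}

\section{Introduction and model}

Take $n$ files stored in a list. At each step one of them is requested, independently of the past, and advances by $k$ places, or goes to the front if fewer than $k$ files precede it. This is the move-ahead-$k$ rule of Rivest \cite{rivest}. It interpolates between the two rules of McCabe \cite{mccabe}: transposition ($k=1$) and move-to-front ($k=n-1$). A larger $k$ should sort the list faster, and it has been expected since the 1970s that the price is a larger stationary search cost (see \cite{rivest,bitner,gms} and the survey \cite{hh}). We call this statement on the stationary cost the move-ahead-$k$ conjecture. The two extreme rules have stationary distributions of product form, and their analysis rests on this fact. For general $k$ the chain is not reversible, and no such formula is available.

We study the question in the model of Barrera, Huillet and Paroissin \cite{bhp}. The files have iid positive weights $\omega_1,\dots,\omega_n$. We label them by decreasing weight, write $a_1\ge\dots\ge a_n$ for the ordered weights, and request file $i$ with probability
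\[
p_i=\frac{a_i}{W},\qquad W=\sum_{i=1}^n a_i .
\]
Unless stated otherwise, probabilities and expectations concerning the list are conditional on the weights. The moves generate the symmetric group, so the list has a unique stationary distribution $\pi$, which is positive. Let $S_{n,k}$ be the number of files preceding the requested one in the stationary list. Let $S_n^*$ be the same number, for the same request, in the optimal list $(1,\dots,n)$.

For move-to-front, \cite{bhp} found the limiting distribution of the search cost divided by $n$, in terms of the Laplace transform of the weights, and \cite{bf} extended this to the transient regime. We show that for fixed $k$ and smooth weight distributions, the mean cost of not knowing the weights has a limit which does not depend on their distribution:
\[
\EE[S_{n,k}]-\EE[S^*_n]\longrightarrow\frac{k+1}{4}.
\]

Section~\ref{sec:limit} gives the precise assumptions and proves this limit, together with a Gaussian limit theorem and a stochastic bound valid for arbitrary weights. It ends with the comparison of the rules on long lists. Section~\ref{sec:ex} treats Gamma, Zipf and equal weights.

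\section{Limiting search cost}\label{sec:limit}

Rivest \cite{rivest} proved that transposition is never worse on average than move-to-front. Comparisons with intermediate rules were obtained when all weights but one are equal, see for instance \cite{kr}. Later work concentrated on $k=1$. Tails of the cost were studied in \cite{gm}, and \cite{iqrs} proved that the mean is $1+o(1)$ times the optimum for Zipf's law with exponent at most $2$. Coester \cite{coester} then proved $\EE[S_{n,1}]\le\EE[S_n^*]+1$ for all weights, and Mizgerd \cite{mizgerd} obtained a constant excess after polynomially many requests. These proofs use the product form of $\pi$ or reversibility, and do not apply to $k\ge2$.

Let $Q:(0,1)\to(0,\infty)$ be of class $C^1$, with $Q'<0$ and $\mu=\int_0^1Q<\infty$. A sequence of weight vectors $a_1\ge\dots\ge a_n>0$, one for each $n$, is called \emph{regular with profile $Q$} if the following hold as $n\to\infty$.
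\begin{itemize}
\item[(R1)] Uniformly for $i/n$ and $j/n$ in any compact subset of $(0,1)$, we have $a_i-Q(i/n)\to0$, and $a_i-a_j\sim Q(i/n)-Q(j/n)$ when $j-i\ge n^{1/4}$.
\item[(R2)] $W/n\to\mu$ and $a_1(\log n)^2/n\to0$.
\end{itemize}

\begin{thm}\label{thm:main}
Fix $k\ge1$ and let the weights be regular with profile $Q$.

\noindent{\rm(a)} We have $\EE[S_{n,k}]-\EE[S_n^*]\to(k+1)/4$. More generally, for $h\in C^1[0,1]$,
\[
n\,\EE\Big[h\Big(\frac{S_{n,k}}n\Big)-h\Big(\frac{S_n^*}n\Big)\Big]\longrightarrow\frac{k+1}{4\mu}\int_0^1h'(t)Q(t)\,dt .
\]
{\rm(b)} If $T$ has density $Q/\mu$ and $Z$ is an independent standard normal variable,
\[
\Big(\frac{S_n^*}n,\ \frac{S_{n,k}-S_n^*}{\sqrt n}\Big)\xrightarrow{\ d\ }\Big(T,\ \sqrt{\frac{(k+1)Q(T)}{2|Q'(T)|}}\;Z\Big).
\]
{\rm(c)} Let the $\omega_i$ be iid, with a density that is continuous and positive on an open interval of $(0,\infty)$ and zero elsewhere, and with $\EE[\omega_1\log^2(1+\omega_1)]<\infty$. Then the weights are almost surely regular, $Q$ being the inverse of their survival function. Hence {\rm(a)} and {\rm(b)} hold almost surely.
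\end{thm}

\begin{rem}
If the first $x$ places form a fast memory, $\PP(S_{n,k}\ge x)$ is its fault probability. Part (a) says that, on average over $x$ near $tn$, this exceeds the optimal fault probability by $(k+1)Q(t)/(4\mu n)$. In this sense the rule wastes $(k+1)/4$ memory slots.
\end{rem}

Near the two ends of the list, (R1) gives no information. There we use the following bound, whose constant we have not tried to optimize.

\begin{thm}\label{thm:st}
For all $n$, all $k$ and all positive weights, $S_{n,k}\preceq_{st}S_n^*+500k$, where $\preceq_{st}$ is the usual stochastic order.
\end{thm}

The proof of Theorem~\ref{thm:main} has three parts. A quadratic test function shows that files stay within distance of order $\sqrt n$ of their optimal places. An entropy computation shows that $\pi$ behaves locally like the transposition measure for the weights $a_i^{2/(k+1)}$. Finally we identify the scaling limit. The entropy computation borrows from the methods of Guo, Papanicolaou and Varadhan \cite{gpv} and Yau \cite{yau} for hydrodynamic limits. Splitting the files at a weight threshold is also used in \cite{mizgerd}.

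\subsection{Balance equations}

Let $\sigma_y$ be the label of the file at position $y$, and let $w_y=a_{\sigma_y}$. For $y>n$ we set $\sigma_y=y$ and $a_y=0$; these added files never move. Let $\sigma^r$ be the list after a request at position $r$. Stationarity means that, for every function $F$,
\begin{equation}\label{eq:stat}
\sum_r\EE\big[w_r\big(F(\sigma^r)-F(\sigma)\big)\big]=0 .
\end{equation}
Write $y\sim r$ when $1\le y<r\le y+k$. A request at $r$ changes the set of the first $y$ files exactly when $y\sim r$, and it then replaces $\sigma_y$ by $\sigma_r$. So for every $y$ and every function $g$ of the label,
\begin{equation}\label{eq:cut}
\sum_{r:\,y\sim r}\EE\big[w_r\big(g(\sigma_y)-g(\sigma_r)\big)\big]=0 .
\end{equation}
Let $N_{il}$ be the probability that $\sigma_y=i$ and $\sigma_r=l$ for some $y\sim r$. Taking for $F$ the indicator that $i$ precedes $l$ gives
\begin{equation}\label{eq:pair}
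a_lN_{il}=a_iN_{li}.
\end{equation}
Put $K=k(k+1)/2$ and $\beta=2/(k+1)=k/K$. For a sequence $\varphi$ and $y\ge0$, define the average
\[
A_y\varphi=\frac1K\sum_{d=1}^k(k+1-d)\varphi_{y+d},
\quad\text{so that}\quad
K(A_{y-1}\varphi-A_y\varphi)=\sum_{r:\,y\sim r}(\varphi_y-\varphi_r).
\]
Its first coefficient is $\beta$, and this is the largest one. For $1\le j\le j'\le n$ let
\[
\eta^j_y=\II_{\{\sigma_y\le j\}},\qquad m^j_y=\EE[A_y\eta^j]\in[0,1],\qquad N(j,j')=\sum_{i\le j,\ l>j'}N_{il}.
\]

\begin{lem}\label{lem:one}
For $1\le j\le n$ and $y\ge1$,
\begin{gather}
\sum_{r:\,y\sim r}\EE\big[|a_j-w_r|\II_{\{\eta_y^j\ne\eta_r^j\}}\big]=Ka_j(m^j_{y-1}-m^j_y),\label{eq:local}\\
\sum_{i\le j<l}N_{il}(1-a_l/a_i)=Km_0^j\le K.\label{eq:global}
\end{gather}
In particular $m^j_y$ is nonincreasing in $y$. If $j\le j''\le j'$, $a_{j'}<a_{j''}$ and $z\ge0$, then
\begin{equation}\label{eq:split}
N(j,j')\le\frac K{1-a_{j'}/a_j},\qquad
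N(j,j')\le K\,\frac{m_z^j+1-m_z^{j''}}{1-a_{j'}/a_{j''}} .
\end{equation}
\end{lem}

\begin{proof}
Since the weights are ordered,
\begin{equation}\label{eq:sign}
(a_j-w_r)(\eta^j_y-\eta^j_r)=|a_j-w_r|\II_{\{\eta_y^j\ne\eta_r^j\}}\ge0 .
\end{equation}
With \eqref{eq:cut} this gives \eqref{eq:local}. By \eqref{eq:pair}, the left side of \eqref{eq:global} equals $\sum_{i\le j<l}(N_{il}-N_{li})=\sum_{y\sim r}\EE[\eta^j_y-\eta^j_r]=Km^j_0$. The first bound in \eqref{eq:split} follows. For the second, note that $N(j,j')$ is the expected number of pairs $y\sim r$ with $\sigma_y\le j$ and $\sigma_r>j'$. Bound the pairs with $y>z$ by \eqref{eq:local} for $j$, and those with $y\le z$ by \eqref{eq:local} for $j''$.
\end{proof}

Lemma~\ref{lem:one} says that neighbouring files have similar weights. The next lemma turns this into a statement about positions.

\begin{lem}\label{lem:two}
For $1\le j\le j'\le n$,
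\begin{equation}\label{eq:two}
a_j\sum_{y\ge j'}m_y^j+a_{j'}\sum_{y=0}^{j-1}(1-m_y^{j'})\le2\beta\,a_{j'}N(j,j').
\end{equation}
\end{lem}

\begin{proof}
Write $\eta=\eta^j$ and $v_x=\min(x,j)-\sum_{y<x}\eta_y\ge0$. Define $\eta'$ and $v'_x$ in the same way from $j'$. A request at $r$ with $x\sim r$ changes $F_x=(v_x-\eta_x)(v'_x-\eta'_x)$ into $(v_x-\eta_r)(v'_x-\eta'_r)$. Other requests leave $F_x$ unchanged. As $\eta\eta'=\eta$, the increment is
\[
(v'_x-1)(\eta_x-\eta_r)+v_x(\eta'_x-\eta'_r).
\]
We have $v'_x\ge1$ unless all files $1,\dots,j'$ precede position $x$, in which case $\eta_x=\eta_r=0$. Hence \eqref{eq:stat} and \eqref{eq:sign} give
\[
0\le\EE\sum_{x\ge1}\big[a_j(v'_x-1)(A_{x-1}\eta-A_x\eta)+a_{j'}v_x(A_{x-1}\eta'-A_x\eta')\big].
\]
Sum by parts, using $v_1=1$, $v_{y+1}-v_y=\II_{\{y<j\}}-\eta_y$, the same relations for $v'$, and $\sum_y\eta_y=j$. This bounds the left side of \eqref{eq:two} by
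\[
a_j\EE\sum_{y\ge1}(1-\eta'_y)A_y\eta+a_{j'}\EE\sum_{y\ge1}\eta_yA_y(1-\eta')
\le\beta\sum_{i\le j,\ l>j'}(a_jN_{li}+a_{j'}N_{il}).
\]
Finally $a_jN_{li}\le a_iN_{li}=a_lN_{il}\le a_{j'}N_{il}$.
\end{proof}

The coefficients of $A_y$ add up to one, so \eqref{eq:two} implies
\begin{equation}\label{eq:count}
\begin{split}
a_j\,\EE\#\{y\ge j'+k:\sigma_y\le j\}&\le2\beta a_{j'}N(j,j'),\\
\EE\#\{k\le y\le j:\sigma_y>j'\}&\le2\beta N(j,j').
\end{split}
\end{equation}
Say that a file \emph{crosses} $(j,j']$ if one of its label and its position is at most $j$ and the other exceeds $j'$. Keeping only the first coefficient of $A_y$ in \eqref{eq:two}, we get
\begin{equation}\label{eq:cross}
\EE\#\{\text{files crossing }(j,j']\}\le2N(j,j').
\end{equation}
For $1\le x\le n$ let $\varepsilon_x=W\big(\PP(S_{n,k}\ge x)-\PP(S_n^*\ge x)\big)$. There are as many $y$ with $\sigma_y\le x<y$ as with $y\le x<\sigma_y$. Therefore
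\begin{equation}\label{eq:eps}
\varepsilon_x=\EE\sum_{y>x}w_y-\sum_{i>x}a_i=\EE\sum_{y>x}(w_y-a_x)_++\EE\sum_{y\le x}(a_x-w_y)_+ .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:st}}

Fix $1\le x\le n$ and put $\theta=a_x$. By \eqref{eq:count} and \eqref{eq:global},
\begin{align*}
\EE\sum_{y\le x}(\theta-w_y)_+&\le k\theta+2\beta\sum_{j'=x}^n(a_{j'}-a_{j'+1})N(x,j')\\
&=k\theta+2\beta\sum_{i\le x<l}N_{il}(\theta-a_l)\le3k\theta .
\end{align*}

We next group the files $1,\dots,x$ into cells. Let $q=\lceil k/2\rceil$, $j_0=x$ and, as long as $j_t\ge1$,
\[
j_{t+1}=\min\big(j_t-q,\ \#\{i:a_i>2a_{j_t}\}\big),\qquad \mathcal C_t=\{i\ge1:j_{t+1}<i\le j_t\}.
\]
Each cell is \emph{small} (it has at most $q$ files) or \emph{flat} (its weights are at most $2a_{j_t}$). Terms involving an index $j_t\le0$ are omitted below. We claim that
\begin{equation}\label{eq:60}
\sum_{t\ge1}N(j_t,x)\le60K .
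\end{equation}
For $s<t$ we have $a_{j_t}>2^{t-s}a_{j_s}$, so $N(j_t,j_s)\le2K$. For $t\ge3$ take $s=\lceil t/2\rceil$, $z=j_s+k$ and $j''=j_1$ in \eqref{eq:split}. With $e_y=1-m_y^{j_1}$, this gives
\[
N(j_t,x)\le2K\big(m^{j_t}_{j_s+k}+e_{j_s+k}\big).
\]
By monotonicity and \eqref{eq:two}, $m^{j_t}_{j_s+k}\le\frac1{k+1}\sum_{y\ge j_s}m_y^{j_t}\le4\cdot2^{-\lfloor t/2\rfloor}$. These bounds add up to at most $6$. The sequence $e_y\le1$ is nondecreasing, and $\sum_{y<j_2}e_y\le4k$ by \eqref{eq:two}. The $j_s$ are at least $q$ apart, so
\[
\sum_{s\ge2}e_{j_s+k}\le\frac1q\sum_{y<j_2+k+q}e_y\le\frac{5k+q}q\le11 .
\]
Each $s$ is used at most twice. The sum in \eqref{eq:60} is thus at most $2K(2+6+22)$, as claimed.

Now set
\[
U_t=a_{j_t}\EE\#\{y\ge x+k:\sigma_y\le j_t\},\qquad
R_t=\EE\sum_{r>x+2k}(w_r-\theta)\II_{\{\sigma_r\in\mathcal C_t\}} .
\]
By \eqref{eq:count} and \eqref{eq:60}, $\sum_{t\ge1}U_t\le120k\theta$.

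If $\mathcal C_t$ is flat and $t\ge1$, then $R_t\le2U_t$. If $\mathcal C_0$ is flat, then \eqref{eq:count} gives
\[
R_0\le\int_\theta^{2\theta}\EE\#\{y\ge x+k:w_y>b\}\,db
\le2\beta\sum_{i\le x<l}N_{il}\min(a_i-\theta,\theta)\le4k\theta .
\]
The last step uses $\min(a_i-\theta,\theta)\le2\theta(1-a_l/a_i)$ and \eqref{eq:global}.

Suppose that $\mathcal C_t$ is small. A file of $\mathcal C_t$ at a position $r>x+2k$ has at least $(k+1)/2$ files from outside $\mathcal C_t$ among its $k$ predecessors. Each of them differs from it in $\eta^{j_t}$ or in $\eta^{j_{t+1}}$. For any $t$ and $\eta=\eta^{j_t}$, \eqref{eq:cut} gives
\[
\sum_{y\ge x+k,\ y\sim r}\EE[w_r(1-\eta_y)\eta_r]=\sum_{y\ge x+k,\ y\sim r}\EE[w_r\eta_y(1-\eta_r)]\le kU_t .
\]
Hence $R_t\le2U_t+2U_{t+1}$. For $t=0$ we can use \eqref{eq:local} for the threshold $j_0$ instead, which gives $R_0\le k\theta+2U_1$.

Altogether $\sum_tR_t\le4k\theta+4\sum_{t\ge1}U_t\le484k\theta$. Removing the positions $x+1,\dots,x+2k$ from \eqref{eq:eps}, we obtain
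\[
W\,\PP(S_{n,k}\ge x+2k)\le\sum_{i>x}a_i+487k\,a_x .
\]
If $x>487k$, the right side is at most $W\,\PP(S_n^*\ge x-487k)$. Otherwise this last probability equals one. The theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with (c). Here $a_i=Q(U_{(i)})$, where the $U_{(i)}$ are uniform order statistics. Represent them by normalized sums of exponential variables. Chernoff's bound and the Borel--Cantelli lemma then show that, almost surely, $U_{(i)}-i/n\to0$ and $U_{(j)}-U_{(i)}\sim(j-i)/n$, uniformly for $j-i\ge n^{1/4}$. This gives (R1). The first half of (R2) is the law of large numbers. The second follows from $\omega_n\log^2(1+\omega_n)=o(n)$, which holds almost surely by the moment assumption.

From now on the weights are deterministic and regular, and $n$ is large. Constants $C$ may depend on $k$, on the sequence of weights and on the intervals and test functions chosen, but not on $n$. For a compact interval $J\subset(0,1)$, let $nJ$ be the set of integers $i$ with $i/n\in J$. By (R1) and monotonicity, for $i,j\in nJ$,
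\begin{equation}\label{eq:lin}
\begin{split}
|a_i-a_j|&\le C(|i-j|+n^{1/4})/n,\\
a_i-a_j&=|Q'(i/n)|(j-i)/n+o(n^{-1/2})\quad\text{if }|i-j|=O(\sqrt n).
\end{split}
\end{equation}

\paragraph{Step 1: displacements are of order $\sqrt n$.}
Let $j<j'$ lie in $nJ$ and put $d=j'-j$. If $d\ge n^{1/4}$, then (R1) and \eqref{eq:split} give $N(j,j')\le Cn/d$. If $d\ge\sqrt n$, cut $(j,j']$ into four nearly equal parts at $j_1<j_2<j_3$. Average the second bound of \eqref{eq:split}, with $j''=j_3$, over $j_1\le z<j_2$, and apply \eqref{eq:two}. This gives
\[
N(j,j')\le\frac{Cn}{d^2}\big(N(j,j_1)+N(j_2,j_3)\big)\le\frac{Cn^2}{d^3}.
\]
By \eqref{eq:cross},
\begin{equation}\label{eq:T1}
\EE\#\{\text{files crossing }(j,j']\}\le Cn^2/d^3 .
\end{equation}
It follows that, for all $d\ge1$,
\begin{equation}\label{eq:T2}
\sum_{y\in nJ}\PP(|\sigma_y-y|>d)\le Cn^3/d^4 .
\end{equation}
Indeed, this is trivial for $d\le4\sqrt n$. For $4\sqrt n\le d\le\delta n$ with $\delta$ small, cover the $d$-neighbourhood of $nJ$ by $O(n/d)$ intervals of length $\lfloor d/3\rfloor$ and use \eqref{eq:T1}. Larger $d$ are covered by the case $d=\delta n$, since $|\sigma_y-y|\le n$.

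\paragraph{Step 2: a first entropy bound, and the choice of a window.}
Fix $0<t_1<t_2<1$ and $\delta>0$ with $J=[t_1-4\delta,t_2+4\delta]\subset(0,1)$. Put $I_0=n[t_1,t_2]$ and $I_1=n[t_1-3\delta,t_2+3\delta]$. Call a position $y$ \emph{bad} if $\sigma_y\notin nJ$. Let $u_y=\log a_i$, where $i$ is the point of $nJ$ nearest to $\sigma_y$. Thus $u_y$ is bounded, and $w_y=e^{u_y}$ unless $y$ is bad. From \eqref{eq:lin} and \eqref{eq:T2}, with all positions ranging over $I_1$,
\begin{equation}\label{eq:mom}
\begin{gathered}
\sum_y\PP(y\text{ is bad})\le\frac Cn,\qquad
\sum_y\EE|w_y-e^{u_y}|\le\frac{Ca_1}n=o(1),\\
\sum_y\EE|w_y-a_y|\le C\sqrt n,\qquad
\sum_{y\sim r}\EE(u_y-u_r)^4\le\frac{C\log n}n .
\end{gathered}
\end{equation}
By H\"older's inequality, also $\sum_{y\sim r}\EE|u_y-u_r|^3=o(1)$.

Let $\psi(t)=t-1-\log t\ge(\sqrt t-1)^2$. The map $\sigma\mapsto\sigma^r$ is a bijection, so $\EE[w_r\pi(\sigma^r)/\pi(\sigma)]=\EE[w_{\max(1,r-k)}]$. Together with \eqref{eq:stat} for $F=\log\pi$, this gives
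\[
\sum_{r=1}^n\EE\Big[w_r\psi\Big(\frac{\pi(\sigma^r)}{\pi(\sigma)}\Big)\Big]=\sum_{r=1}^n\EE[w_{\max(1,r-k)}-w_r]\le ka_1 .
\]
Put $H_r^2=\sum_\sigma\big(\sqrt{\pi(\sigma^r)}-\sqrt{\pi(\sigma)}\big)^2$. The lists in which $r$ is bad contribute at most $\PP(r\text{ is bad})+\PP(r-k\text{ is bad})$ to $H_r^2$. On the other lists $w_r$ is bounded below. Hence
\begin{equation}\label{eq:H}
\sum_{r:\ r-k,\,r\in I_1}H_r^2\le Ca_1 .
\end{equation}
For any function $G$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
|\EE G(\sigma^r)-\EE G(\sigma)|\le H_r\big(\|G(\sigma^r)\|_2+\|G(\sigma)\|_2\big).
\end{equation}
By \eqref{eq:mom}, \eqref{eq:H} and averaging, we can choose $x_1\in n[t_1-2\delta,t_1-\delta]$ and $x_2\in n[t_2+\delta,t_2+2\delta]$ such that, for all $r$ within distance $2k$ of $x_1$ or $x_2$,
\begin{equation}\label{eq:ends}
H_r+\EE|w_r-a_r|\le C\sqrt{a_1/n}=o(1/\log n).
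\end{equation}
Let $\nu$ be the law of the restriction of $\sigma$ to the window $I=[x_1,x_2]$, and let $\Lambda_r=\nu(\sigma^r)/\nu(\sigma)$. Call $r$ \emph{interior} if $x_1+k\le r\le x_2$. We claim that
\begin{equation}\label{eq:logs}
-\sum_{r\text{ interior}}\EE[w_r\log\Lambda_r]\le o(1).
\end{equation}
By \eqref{eq:stat} for $F=\log\nu$, the left side is the sum of $\EE[w_r\log\Lambda_r]$ over the $2k$ other moves that affect $I$. Such a move changes at most $k$ coordinates in $I$. Let $e^{-\ell(\sigma)}$ be the conditional probability of these coordinates given the other coordinates in $I$. Then $\log\Lambda_r=\ell(\sigma)-\ell(\sigma^r)$, $\ell\ge0$, and $\PP(\ell>b)\le n^ke^{-b}$ for all $b$. Take $b=(k+2)\log n$ and apply \eqref{eq:hell} to $\min(\ell,b)$:
\[
\EE[w_r\log\Lambda_r]\le2b\,a_rH_r+b\,\EE|w_r-a_r|+a_1n^{-2}.
\]
This is $o(1)$ by \eqref{eq:ends}, which proves \eqref{eq:logs}.

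\paragraph{Step 3: the local form of the stationary distribution.}
For interior $r$ define
\[
\zeta_r=\beta\sum_{y:\,y\sim r}(u_r-u_y),\qquad
D_r^2=\sum_\sigma\big(e^{-\zeta_r/2}\sqrt{\nu(\sigma^r)}-\sqrt{\nu(\sigma)}\big)^2,
\]
where $\sigma$ runs over the configurations of the window. Note that $e^{\zeta_r}$ is the value $\Lambda_r$ would take if $\nu$ were proportional to $\prod_ye^{-\beta yu_y}$. We prove that
\begin{equation}\label{eq:D}
\sum_{r\text{ interior}}D_r^2\longrightarrow0 .
\end{equation}
Bad positions are handled as in \eqref{eq:H}. So it suffices to show that the nonnegative quantity
\[
\mathcal E=\sum_{r\text{ interior}}\EE\big[w_r\psi(\Lambda_re^{-\zeta_r})\big]
=\sum_{r\text{ interior}}\EE\big[w_r\Lambda_re^{-\zeta_r}-w_r-w_r\log\Lambda_r+w_r\zeta_r\big]
\]
tends to zero.

The logarithmic terms are bounded by \eqref{eq:logs}. In $\sum_r\EE[w_r\zeta_r]$, group the pairs $y\sim r$ according to $y$. By \eqref{eq:cut} everything cancels, except for $O(1)$ pairs near $x_1$ and $x_2$. These contribute $o(1)$ by \eqref{eq:ends}, because $|u_r-\log a_r|\le C|w_r-a_r|$.

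For the first two terms write $y=r-k$ and $\delta_d=u_{y+d}-u_y$ for $1\le d\le k$. The change of variables $\sigma\mapsto\sigma^r$ gives
\[
\EE[w_r\Lambda_re^{-\zeta_r}]=\EE\big[w_ye^{\beta\sum_d\delta_d}\big].
\]
By telescoping and \eqref{eq:ends}, $\sum_y\EE[w_y-w_{y+d}]=d(a_{x_1}-a_{x_2})+o(1)$, where $y$ runs from $x_1$ to $x_2-k$. Since $\beta K=k$,
\[
\sum_y\EE[w_y-w_{y+k}]=\beta\sum_y\sum_d\EE[w_y-w_{y+d}]+o(1).
\]
We now replace $w$ by $e^u$ and expand to second order. By \eqref{eq:mom} and the third-moment bound following it, the total error is $o(1)$. Thus
\begin{align*}
\mathcal E&\le\sum_y\EE\Big[e^{u_y}\Big(e^{\beta\sum_d\delta_d}-1-\beta\sum_d(e^{\delta_d}-1)\Big)\Big]+o(1)
=\frac12\sum_y\EE[G_y]+o(1),\\
G_y&=e^{\bar u}\Big(\beta^2\Big(\sum_d\delta_d\Big)^2-\beta\sum_d\delta_d^2\Big),
\end{align*}
where $\bar u$ is the mean of $u_y,\dots,u_{y+k}$.

A request at $y+k$ rotates these $k+1$ values cyclically. With $V=\sum_{d=0}^k(u_{y+d}-\bar u)^2$, the sum of $G_y$ over the $k+1$ rotations is
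\[
e^{\bar u}\big(\beta^2(k+1)^2V-2\beta(k+1)V\big)=0 .
\]
This cancellation is the reason for the choice $\beta=2/(k+1)$. Each rotation of $G_y$ is at most $C\sum_d\delta_d^2$ in absolute value. Applying \eqref{eq:hell} to successive rotations, and then \eqref{eq:mom} and \eqref{eq:H}, we get
\[
\sum_y|\EE G_y|\le C\sum_yH_{y+k}\Big(\EE\sum_d\delta_d^4\Big)^{1/2}\le C\sqrt{\frac{a_1\log n}n}\longrightarrow0 .
\]
This proves \eqref{eq:D}.

We shall need the same information for long moves. Let $m$ be a multiple of $k$ with $[z-m,z]\subset I$. Let $\Theta$ be the bijection which carries the file at $z$ to $z-m$ by $m/k$ successive moves. The $\zeta$'s along this path add up to
\[
Y=\beta\sum_{z-m\le y<z}(u_z-u_y).
\]
On the set where $\beta\sum_{z-m\le y<z}|u_z-u_y|\le L$, their partial sums are at most $L$ in absolute value. By telescoping, $e^{-Y/2}\sqrt{\nu\circ\Theta}-\sqrt\nu$ has $\ell^2$ norm at most $e^{L/2}\sum_{z-m+k\le r\le z}D_r$ on this set. Hence, if $F$ is a function of the window with $|F|\le1$ which vanishes outside this set,
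\begin{equation}\label{eq:long}
\big|\EE[F(\Theta^{-1}\sigma)]-\EE[e^YF(\sigma)]\big|\le2e^{3L/2}\sum_{z-m+k\le r\le z}D_r .
\end{equation}

\paragraph{Step 4: the scaling limit.}
Let $X$ be uniform on $I_0$ and independent of $\sigma$. Cut $I_0$ into blocks of length about $n^{3/4}$, let $nt$ be the left end of the block containing $X$, and put
\[
s^2=\frac{nQ(t)}{\beta|Q'(t)|},\qquad
\gamma_n=\frac1s\sum_{y=1}^n\delta_{\left(\frac{y-X}s,\ \frac{\sigma_y-X}s\right)} .
\]
We write $(x,v)$ for points of the plane. We claim that, vaguely and in probability,
\begin{equation}\label{eq:gauss}
\gamma_n\longrightarrow\frac1{\sqrt{2\pi}}e^{-(v-x)^2/2}\,dx\,dv .
\end{equation}
The masses of compact sets are bounded, so it is enough to identify any subsequential limit in law $\gamma$.

Fix $R$. By \eqref{eq:T2}, $\EE\gamma_n(|x|\le R,\,|v-x|>L)\le C_RL^{-4}$ for all $L\ge1$. By \eqref{eq:T1}, for fixed large $L$, the points with $|v-x|>L$ for which the segment between $x$ and $v$ meets $[-R,R]$ have expected mass at most $C_RL^{-3}$. These bounds allow us to pass to the limit in unbounded regions, and we obtain:
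\begin{itemize}
\item[(i)] both marginals of $\gamma$ are Lebesgue measure, and $\EE\int_{[0,1]\times\RR}(v-x)^2d\gamma<\infty$;
\item[(ii)] $\gamma(x<0<v)=\gamma(v<0<x)$, since $\sigma$ is a permutation;
\item[(iii)] jointly with $\gamma_n$, the signed primitives $\Phi_n(x)=\int_{(0,x]\times\RR}v\,d\gamma_n$ converge locally uniformly to the continuous function $\Phi$ defined in the same way from $\gamma$, and likewise with $|v|$ in place of $v$.
\end{itemize}
Moreover, the law of $\gamma$ is invariant under the shifts $(x,v)\mapsto(x+b,v+b)$, because $X+\lfloor bs\rfloor$ stays in the block of $X$ with probability tending to one.

Fix $b>0$ and a Lipschitz function $f$ with compact support in $\RR^2$. Let $G(\gamma)$ be a bounded Lipschitz function of the integrals of finitely many such functions. Let $\kappa$ be continuous with compact support on $\RR$. Put $M(\gamma)=\int_{|x|\le R}|v|\,d\gamma$, with $R$ large in terms of $f$ and $b$. Given $X$, apply \eqref{eq:long} with $m=k\lfloor bs/k\rfloor$ to
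\[
F_z=\kappa(M(\gamma_n))\,G(\gamma_n)\,f\Big(\frac{z-X}s-b,\ \frac{\sigma_z-X}s\Big).
\]
This is allowed: by \eqref{eq:lin}, the sum $\sum_{z-m\le y<z}|u_z-u_y|$ is bounded where $F_z\ne0$. Sum over $z$, divide by $s$ and average over $X$. The total error is at most
\[
Cn^{-1/2}\sum_rD_r\le C\Big(\sum_rD_r^2\Big)^{1/2}=o(1).
\]
The map $\Theta$ preserves $M(\gamma_n)$ and changes $G(\gamma_n)$ by $O(1/s)$. Let $(x,v)$ be the point of $\gamma_n$ corresponding to $z$. By \eqref{eq:lin} and \eqref{eq:T2},
\[
Y=s^{-2}\sum_{z-m\le y<z}(\sigma_y-\sigma_z)+o(1)=\Phi_n(x)-\Phi_n(x-b)-bv+o(1)
\]
in probability, uniformly over the $z$ with $F_z\ne0$. In the limit,
\[
\EE\Big[\kappa(M(\gamma))G(\gamma)\Big(\int f\,d\gamma-\int f(x-b,v)\,e^{\Phi(x)-\Phi(x-b)-bv}\,d\gamma\Big)\Big]=0 .
\]
As $G$ and $\kappa$ are arbitrary, the difference of the two integrals vanishes almost surely. By continuity, it does so simultaneously for all $b>0$ and all continuous $f$ with compact support. This says that $e^{\Phi(x)-xv}\gamma$ is invariant under translations in $x$. Therefore $\gamma=e^{xv-\Phi(x)}dx\,B(dv)$ for some measure $B$.

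Put $\Psi(v)=\log\int e^{xv-\Phi(x)}dx$. Since the second marginal is Lebesgue measure, $\Psi$ is finite almost everywhere, hence everywhere by convexity, and $B(dv)=e^{-\Psi(v)}dv$. The first marginal then gives $\Phi(x)=\log\int e^{xv-\Psi(v)}dv$. So $\Phi$ and $\Psi$ are smooth and convex, and $\gamma$ has the positive density
\[
g(x,v)=e^{xv-\Phi(x)-\Psi(v)} .
\]
Consider the mean displacements at a given position and for a given label:
\begin{align*}
\varphi(x)&=\int(v-x)g(x,v)\,dv=\Phi'(x)-x,\\
\chi(v)&=\int(v-x)g(x,v)\,dx=v-\Psi'(v).
\end{align*}
The function $g$ is integrable and log-concave in each variable, so $\int\partial_xg\,dx=\int\partial_vg\,dv=0$. These two identities read
\begin{equation}\label{eq:dual}
\int\varphi(x)g(x,v)\,dx=\chi(v),\qquad\int\chi(v)g(x,v)\,dv=\varphi(x).
\end{equation}
Let $F(x,v)$ be a nonnegative or integrable function of $v-x$, $\varphi(x)$ and $\chi(v)$. Invariance under the shift by $(-v,-v)$ gives
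\[
\langle F\rangle:=\EE\int F(0,v)g(0,v)\,dv=\EE\int F(x,0)g(x,0)\,dx .
\]
By (i) and Jensen's inequality, $\langle\varphi^2\rangle$ and $\langle\chi^2\rangle$ are finite. By \eqref{eq:dual}, the two expressions for $\langle\varphi\chi\rangle$ equal $\langle\varphi^2\rangle$ and $\langle\chi^2\rangle$ respectively. Hence $\langle(\varphi-\chi)^2\rangle=0$.

Since $g>0$, it follows that $\chi$ is almost surely a constant $c$, possibly random, and then $\varphi=c$ by \eqref{eq:dual}. Thus $\Phi(x)=x^2/2+cx$ and $g(x,v)=(2\pi)^{-1/2}e^{-(v-x-c)^2/2}$. For this density the two sides of (ii) differ by $c$. So $c=0$, and \eqref{eq:gauss} is proved.

\paragraph{Step 5: conclusion.}
Averaging over the positions between $X$ and $X+s$, we deduce from \eqref{eq:gauss} that
\begin{equation}\label{eq:one}
\Big(\frac Xn,\ \frac{\sigma_X-X}{\sqrt n}\Big)\xrightarrow{\ d\ }\Big(U,\ \sqrt{\frac{Q(U)}{\beta|Q'(U)|}}\;Z\Big),
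\end{equation}
where $U$ is uniform on $[t_1,t_2]$ and independent of $Z$. Position $y$ is requested with probability $w_y/W$, and this is $(Q(y/n)+o(1))/(\mu n)$ when $y\in I_0$ and $|\sigma_y-y|=O(\sqrt n)$. As $t_1$ and $t_2$ are arbitrary, (b) holds for test functions with compact support in $(0,1)\times\RR$. The limit is a probability distribution, so (b) is proved.

For (a), rewrite \eqref{eq:eps} as
\begin{equation}\label{eq:between}
\varepsilon_x=\EE\sum_y|w_y-a_x|\,\II_{\{\min(y,\sigma_y)\le x<\max(y,\sigma_y)\}},
\end{equation}
and sum over $x\in I_0$. A file with $|\sigma_y-y|>\delta n$ which contributes to this sum crosses one of $O(1)$ intervals of length $\lfloor\delta n/5\rfloor$ in $nJ$. By \eqref{eq:T1}, such files contribute at most $(C/n)\,na_1=o(n)$ in total.

By \eqref{eq:lin}, every other file contributes at most $C(1+(\sigma_y-y)^2/n)$. So, by \eqref{eq:T2}, those with $|\sigma_y-y|>L\sqrt n$ contribute at most $Cn/L^2$ in total. Among the remaining files, disregard the $O(\sqrt n)$ positions near the ends of $I_0$. Each other position $y\in I_0$ then contributes $|Q'(y/n)|(\sigma_y-y)^2/(2n)+o(1)$. Using \eqref{eq:one} and letting $L\to\infty$, we obtain
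\[
\frac1n\sum_{x\in I_0}\varepsilon_x\longrightarrow\int_{t_1}^{t_2}\frac{Q(t)}{2\beta}\,dt=\frac{k+1}4\int_{t_1}^{t_2}Q(t)\,dt .
\]

It remains to control the ends of the list. Theorem~\ref{thm:st} gives $0\le\varepsilon_x\le\sum_{x-500k<i\le x}a_i$. By (R1) and (R2),
\[
\limsup_n\frac1n\sum_{x\notin I_0}\varepsilon_x\le500k\Big(\mu-\int_{t_1}^{t_2}Q\Big),
\]
which tends to zero as $t_1\to0$ and $t_2\to1$. Therefore $n^{-1}\sum_x\varepsilon_x\delta_{x/n}$ converges weakly on $[0,1]$ to $\frac{k+1}4Q(t)\,dt$. Since
\[
\EE\Big[h\Big(\frac{S_{n,k}}n\Big)-h\Big(\frac{S_n^*}n\Big)\Big]=\frac1W\sum_{x=1}^n\varepsilon_x\Big(h\Big(\frac xn\Big)-h\Big(\frac{x-1}n\Big)\Big),
\]
part (a) follows.\qed

\subsection{Comparison of the rules}

We can now compare a fixed rule with all longer jumps at once, including those whose length grows with $n$.

\begin{coro}\label{cor}
Let the weights be regular, and fix $k\ge1$. For all sufficiently large $n$,
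\[
\EE[S_{n,1}]<\EE[S_{n,2}]<\dots<\EE[S_{n,k}]<\min_{k<l<n}\EE[S_{n,l}] .
\]
In particular, this holds almost surely for the iid weights of Theorem~\ref{thm:main}(c).
\end{coro}

\begin{proof}
By Theorem~\ref{thm:main}(a), it suffices to show that $\EE[S_{n,k_n}]-\EE[S_n^*]\to\infty$ whenever $k_n\to\infty$. Suppose that this difference is bounded along a subsequence, so that $\sum_x\varepsilon_x=O(n)$. We write $k=k_n$. The constants in this proof do not depend on $k$.

Let $\hat\imath$ denote the point of $n[\frac15,\frac45]$ nearest to $i$. By (R1) and \eqref{eq:between},
\[
\sum_x\varepsilon_x\ge\frac cn\sum_y\EE\big(|\hat\sigma_y-\hat y|-2n^{1/4}\big)_+^2
\]
for some $c>0$. Hence $\Delta:=\sum_y\EE(\hat\sigma_y-\hat y)^2=O(n^2)$. Passing to a further subsequence, we have two cases.

Suppose that $k\ge c_0n$, where $0<c_0<1/10$. Consider the pairs of labels $i<l$ in $n[\frac25,\frac35]$ with $c_0n/3\le l-i\le2c_0n/3$. Their number is of order $n^2$. Since $\Delta=o(n^3)$, on average only $o(n)$ labels of $n[\frac25,\frac35]$ are displaced by more than $c_0n/7$. Summed over our pairs, $N_{il}$ is therefore of order $n^2$, while $N_{li}$ is $o(n^2)$. This contradicts \eqref{eq:pair}, because $a_i/a_l$ is bounded.

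Suppose that $k=o(n)$. For $j\in n[\frac25,\frac35]$, monotonicity gives $m_0^j\ge n^{-1}\sum_{y<n}m_y^j\ge(j-k)/n\ge1/3$. Sum \eqref{eq:global} over these $j$. A pair $y\sim r$ is counted at most $|\hat\sigma_r-\hat\sigma_y|$ times. When it is counted, $1-w_r/w_y\le C(|\hat\sigma_r-\hat\sigma_y|+n^{1/4})/n$. Consequently
\[
nk^2\le\frac Cn\sum_{y\le n,\ y\sim r}\EE\big[(\hat\sigma_r-\hat\sigma_y)^2+\sqrt n\big]
\le\frac Cn\big(k\Delta+nk^3+kn^{3/2}\big)\le C(kn+k^3).
\]
This is impossible when $k\to\infty$ and $k/n\to0$.
\end{proof}

The threshold for $n$ depends on $k$ and on the weights. The corollary does not settle the conjecture for every finite list and every request vector.

\section{Examples}\label{sec:ex}

We apply the results to three classical choices of weights.

\begin{ex}
Let the weights have the Gamma distribution with parameter $\alpha>0$, so that the unordered request probabilities are symmetric Dirichlet. Theorem~\ref{thm:main}(c) applies. The variable $\Omega=Q(T)$ has the Gamma distribution with parameter $\alpha+1$, and
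\[
\frac{S_{n,k}-S_n^*}{\sqrt n}\xrightarrow{\ d\ }\sqrt{\frac{(k+1)\,\Omega^\alpha e^{-\Omega}}{2\Gamma(\alpha)}}\;Z .
\]
For $\alpha=1$ the unordered request vector is uniform on the simplex. So, for each fixed $k$, the proportion of all request vectors satisfying the inequalities of Corollary~\ref{cor} tends to one. In this case the optimal cost $\sum_{i<j}\min(p_i,p_j)$ has mean $(n-1)/4$. Theorem~\ref{thm:st} lets us average over the weights by bounded convergence, and the mean cost of move-ahead-$k$ is
\[
\frac{n+k}4+o(1).
\]
For move-to-front it is asymptotic to $n/3$ \cite{bhp}.
\end{ex}

\begin{ex}
Let $p_i$ be proportional to $i^{-\alpha}$, with $0<\alpha<1$. The weights $a_i=(i/n)^{-\alpha}$ are regular with profile $Q(t)=t^{-\alpha}$. The excess cost again tends to $(k+1)/4$, and
\[
\frac{S_{n,k}-S_n^*}{\sqrt n}\xrightarrow{\ d\ }\sqrt{\frac{(k+1)T}{2\alpha}}\;Z,
\]
where $T$ has density $(1-\alpha)t^{-\alpha}$. Files wander further when $\alpha$ is small, but each misplacement then costs less, and the two effects cancel exactly.
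\end{ex}

\begin{ex}
Let all weights be equal. Then $S_{n,k}$ and $S_n^*$ are both uniform on $\{0,\dots,n-1\}$. The excess cost is zero, so Theorem~\ref{thm:main} needs some assumption such as $Q'<0$.

It was conjectured in \cite{bhp} that equal weights give the stochastically largest limiting cost for move-to-front; see \cite{long} for a stronger result about that rule at finite $n$. The balance equations show that equal weights are the worst case for every $k$ and $n$. Indeed, by \eqref{eq:cut} and \eqref{eq:sign}, $\EE[\eta_y^j]$ is at least the mean of $\EE[\eta_r^j]$ over $y<r\le\min(y+k,n)$. The same then holds for $\EE[w_y]$. By downward induction, the mean of $\EE[w_y],\dots,\EE[w_n]$ is nonincreasing in $y$. Hence $\PP(S_{n,k}\ge x)\le1-x/n$ for $0\le x\le n$.
\end{ex}

Our proof of Theorem~\ref{thm:main} keeps $k$ fixed. However, the displacements are of order $\sqrt{kn}$, which is much larger than one jump as long as $k=o(n)$. This suggests the following extension.

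\begin{conj}
For regular weights and any sequence $k_n=o(n)$,
\[
\EE[S_{n,k_n}]-\EE[S_n^*]\sim\frac{k_n+1}4 .
\]
\end{conj}

\end{document}
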